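# STEEPEST DESCENT ON THE IMPLICIT LAGRANGIAN HAS OPTIMAL DIMENSION-FREE MATRIX–VECTOR COMPLEXITY FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study what is lost when a linear complementarity problem with a P-matrix $M$ is solved by minimizing a differentiable merit function. Suppose $\|M\|\le 1$ and the inverses of the principal submatrices of $M$ have norm at most $\kappa$. In any dimension, steepest descent on the implicit Lagrangian reduces the natural residual by a factor $\epsilon$ using $O(\kappa^2\ln(1/\epsilon))$ products with $M$ and its transpose. For $\kappa$ above and $\epsilon$ below absolute thresholds, we prove that in sufficiently high dimension no method based on such products, deterministic or randomized, improves this order. Linear equations need only $O(\kappa\ln(1/\epsilon))$ products. We also consider deterministic methods that at each step solve exactly a linear system in which $M$ occurs a bounded number of times, as Newton-type methods do. They still need $\Omega(\kappa^2\ln(1/\epsilon)/\ln\kappa)$ steps. The deterministic bounds hold in dimension polynomial in $\kappa$ and $1/\epsilon$.

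**KEY WORDS.** Linear complementarity problem, P-matrix, implicit Lagrangian, natural residual, Newton method, lower complexity bound.

## 1 Introduction

A standard way to solve a complementarity problem is to minimize a differentiable merit function, such as the implicit Lagrangian of Mangasarian and Solodov [MaS93]. Tseng, Yamashita and Fukushima [TYF96] derived this function by quadratic regularization, for an arbitrary closed convex cone. Extending [LMRS94], they showed that it lies between two multiples of the squared natural residual, with constants independent of the data and the dimension, and they proposed the study of descent methods for it. Its stationary points are solutions whenever the Jacobian is a P-matrix [FaK97].

This approach is open to an obvious objection: squaring the residual squares the condition number. For a linear system with condition number $\kappa$, steepest descent on the squared residual may take of the order of $\kappa^2\ln(1/\epsilon)$ steps. Conjugate gradients take $O(\kappa\ln(1/\epsilon))$, which is optimal for deterministic methods [Nem92] and for randomized ones [DEM26], [Sha26]. The smaller order is also attainable for monotone complementarity problems with an error bound, by restarting an anchored extragradient method [COZ24]. Newton-type methods solve a linear system at each step and might be expected to need far fewer steps still.

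For particular Newton-type methods there are upper bounds in terms of various matrix parameters (see [KMNY91], [BuX02], [MVV26]), and for particular pivoting rules there are exponential lower bounds [Mur78]. Yue, Fang and Lin [YFL23] showed that steepest descent is optimal among first-order methods for general smooth functions satisfying the Polyak–Łojasiewicz inequality. Their result does not apply to methods that exploit the structure of a linear complementarity problem. For that problem we know of no lower bound, valid for all methods, that exceeds the order $\kappa\ln(1/\epsilon)$ of linear equations.

Two questions thus arise. Is there an analogue of conjugate gradients for linear complementarity problems with a P-matrix? Can exact Newton steps lower the exponent of $\kappa$? We show that, for bounds independent of the dimension, the first answer is no, and so is the second for deterministic methods.

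Our setting is the linear complementarity problem (LCP for short):

$$\text{[LCP]}\qquad \text{Find an } x\in\Re^n \text{ satisfying}\quad x\ge0,\quad Mx+q\ge0,\quad\langle x,Mx+q\rangle=0.$$

It has a unique solution for every $q$ exactly when $M$ is a P-matrix, that is, has positive principal minors [CPS92]. For such $M$, let $\beta(M)$ be the largest norm of the inverse of a principal submatrix, and let

$$\mathcal P_n(\kappa)=\{\,n\times n\text{ P-matrices } M \mid \|M\|\le1,\ \beta(M)\le\kappa\,\}.$$

The natural residual is $R(x)=\min\{x,Mx+q\}$. We call $x$ an *$\epsilon$-solution* if $\|R(x)\|\le\epsilon\|R(0)\|$.

A method is given $n,\kappa,\epsilon$ and $q$. It learns about $M$ only through queries, and then outputs a point of $\Re^n$. All other computation is free. In particular, queries need not lie in the span of earlier answers. We consider two kinds of method, each with an integer *width* $p\ge1$.

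* A *product method* submits at each step an $n\times p$ matrix $X$ and receives $MX$ and $M^*X$. Its choices are measurable functions of the earlier answers, the data and, if it is randomized, a random seed.

* A *Newton-type method* submits at each step a linear system
$$\mathcal J(M)\zeta=f,\qquad \mathcal J(M)=U_0+\sum_{l=1}^pU_lM^{[l]}V_l. \tag{1}$$
Each $M^{[l]}$ stands for $M$ or $M^*$, and the method chooses $U_l,V_l,f$ freely, of any compatible sizes. It receives a least-squares solution, over which it has no control if there are several.

Queries of the form (1) include products. They include the systems $(D_1+D_2M)\zeta=f$, with $D_1,D_2$ diagonal, solved by semismooth, smoothing, interior point and block pivoting methods. With auxiliary unknowns they also include Levenberg–Marquardt systems.

We first record that steepest descent on the implicit Lagrangian needs $O(\kappa^2\ln(1/\epsilon))$ products (see Proposition 2.2). This follows readily from known facts. Our contributions are two lower bounds, for $\kappa$ above and $\epsilon$ below absolute thresholds. First, in sufficiently high dimension every product method, even a randomized one, needs $\Omega(\kappa^2\ln(1/\epsilon))$ steps (see Theorem 5.1). Second, every deterministic Newton-type method needs $\Omega(\kappa^2\ln(1/\epsilon)/\ln\kappa)$ steps (see Theorem 6.1). The constants do not depend on $p$. For deterministic methods of either kind, a dimension polynomial in $p$, $\kappa$ and $1/\epsilon$ suffices. Both bounds rest on an absolute value equation constructed in Section 3 and on its embedding in an LCP in Section 4.

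We use the following notation. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $A^*$ is the transpose of $A$. The operations $\min$, $|\cdot|$ and $[\cdot]_+$ act componentwise. The set of diagonal matrices with entries in $[0,1]$ is $\mathcal D$, and $1_\Gamma$ is the indicator vector of an index set $\Gamma$. Numerical constants have not been optimized.

## 2 Properties of the Implicit Lagrangian

Following Chen and Xiang [ChX06], let

$$\gamma(M)=\sup_{D\in\mathcal D}\|(I-D+DM)^{-1}\|,$$

with $\gamma(M)=\infty$ if one of these matrices is singular. The facts below are essentially those of [ChX06], [ChX07].

**Proposition 2.1** *We have $\gamma(M)<\infty$ if and only if $M$ is a P-matrix. In that case:*

(a) $\beta(M)\le\gamma(M)\le1+\beta(M)\|I-M\|$;

(b) $\|x-x'\|\le\gamma(M)\|R(x)-R(x')\|$ *for all* $x,x'$;

(c) $\gamma(M')\le2\gamma(M)$ *whenever* $\|M'-M\|\le1/(2\gamma(M))$.

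**Proof.** The determinant of $I-D+DM$ is affine in each diagonal entry of $D$. It equals 1 at $D=0$, and its values at the other vertices of $\mathcal D$ are the principal minors. This gives the first assertion.

Let $X(D)=(I-D+DM)^{-1}D$. At a vertex, $X(D)$ is the inverse of a principal submatrix padded with zeros, so $\beta(M)\le\gamma(M)$. By Cramer's rule, $\det(I-D+DM)X(D)$ is also affine in each entry of $D$. Hence $X(D)$ is a convex combination of its values at the vertices. The identity $(I-D+DM)^{-1}=I+X(D)(I-M)$ completes (a).

Each component of $R(x)-R(x')$ lies between the corresponding components of $x-x'$ and $M(x-x')$. So $R(x)-R(x')=(I-D+DM)(x-x')$ for some $D\in\mathcal D$, proving (b). Part (c) follows from the Neumann series. □

With $F=Mx+q$, the implicit Lagrangian with parameter 2 is

$$\psi(x)=\langle x,F\rangle+\tfrac14\left(\|[x-2F]_+\|^2-\|x\|^2+\|[F-2x]_+\|^2-\|F\|^2\right).$$

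It is the function $\tilde m_{1/2}$ of [TYF96], and Theorem 3.2 there gives

$$\tfrac12\|R(x)\|^2\le\psi(x)\le\|R(x)\|^2,\qquad\nabla\psi(x)=u+M^*v, \tag{2}$$

where $u=\min\{2x,F\}-\min\{x/2,F\}$ and $v=\min\{x,2F\}-\min\{x,F/2\}$. The next proposition combines (2) with the usual sign argument [FaK97] and Polyak's analysis of steepest descent [Pol63]. Related gradient inequalities appear in [LMY22].

**Proposition 2.2** *Let $M\in\mathcal P_n(\kappa)$ and $\epsilon\in(0,1)$. Let $x^0=0$ and $x^{k+1}=x^k-\frac16\nabla\psi(x^k)$. Then $x^k$ is an $\epsilon$-solution for every $k\ge432\kappa^2\ln(2/\epsilon^2)$. Each step uses one product with $M$ and one with $M^*$.*

**Proof.** Suppose $x_i\le F_i$. If $x_i\ge0$, then $u_i\ge x_i/2$ and $v_i\ge0$. If $x_i<0$, then $u_i\le x_i$ and $v_i\le0$. The case $F_i\le x_i$ is symmetric. Thus $\|u+v\|\ge\|R(x)\|/2$, and $v=D(u+v)$ for some $D\in\mathcal D$. Since $\gamma(M)\le3\kappa$,

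$$\|\nabla\psi(x)\|=\|(I-D+DM)^*(u+v)\|\ge\|R(x)\|/(6\kappa).$$

The vector $u$ is 2-Lipschitz in $x$ and 1-Lipschitz in $F$, and the reverse holds for $v$. So $\nabla\psi$ is 6-Lipschitz, and

$$\psi(x^{k+1})\le\psi(x^k)-\tfrac1{12}\|\nabla\psi(x^k)\|^2\le\Big(1-\frac1{432\kappa^2}\Big)\psi(x^k).$$

The result follows from (2). □

## 3 Absolute Value Equations with Condition $m$ and Decay Length $m^2$

Fix a real number $m\ge10$ and a positive integer $N$, and put

$$\sigma=1/m,\qquad\rho=1+\sigma^2,\qquad\tau=\rho-\sigma.$$

Let $b=(1,0,\dots,0)\in\Re^N$. To a pair $(L,T)$ of $N\times N$ matrices we associate the function

$$\Phi(\xi)=\xi+L\xi+T|\xi|-b.$$

We call $(L,T)$ a *chain of reach $w$*, where $1\le w<N$, if it satisfies the following conditions.

**C1:** $\|L\|\le2$, every row sum and column sum of $|T|$ is at most 4, and $T_{ij}=0$ for $i>j+w$.

**C2:** For all $D^+,D^-\in\mathcal D$, the matrix $J=I+L(D^++D^-)+T(D^+-D^-)$ is nonsingular and $\|J^{-1}\|\le1200m$.

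**C3:** $\|\Phi(\xi)\|\ge\rho^{-N}$ whenever the last $w$ components of $\xi$ are zero.

Condition C1 implies $\|T\|\le4$. By C2 the equation $\Phi(\xi)=0$ has condition number $O(m)$. By C3, reducing its residual by a constant factor nevertheless involves of the order of $m^2$ successive components.

Let $S$ be the shift matrix, with $S_{j+1,j}=1$ and zeros elsewhere. Let $A$ be the upper triangular matrix with $A_{ij}=\sigma\tau^{j-i}$ for $i\le j$, and let $B=A-2I$. The row and column sums of $|B|$ are at most $2+1/(1-\sigma)<3.2$. The following proposition is the main estimate of the paper.

**Proposition 3.1** *For $N\ge2$, the pair $(I-S,B)$ is a chain of reach 1. It satisfies C2 with $200m$ in place of $1200m$.*

**Proof.** Condition C1 is clear. To prove C2, take any $y\in\Re^N$ and put $f=J^*y$ and $a=A^*y$. Set $y_{N+1}=0$ and $a_{N+1}=\tau a_N$. Then $a_1=\sigma y_1$ and $a_{j+1}=\tau a_j+\sigma y_{j+1}$ for $1\le j\le N$. Define

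$$u_j=y_{j+1}-a_j,\qquad v_j=3y_j-2a_j.$$

Writing $d_j^\pm$ for the diagonal entries of $D^\pm$, we obtain by direct substitution

$$a_{j+1}=\rho a_j+\sigma u_j,\qquad v_{j+1}=(1-2\sigma^2)a_j+(3-2\sigma)u_j, \tag{3}$$

$$(d_j^++d_j^-)u_j=(1-d_j^+)y_j+d_j^-v_j-f_j. \tag{4}$$

Call the index $j$ *good* if $a_jv_j\ge0$, and *bad* otherwise. Put $V_j=a_j^2$ if $j$ is good and $V_j=-a_j^2$ if $j$ is bad. We claim that

$$V_{j+1}-V_j\ge\frac{\sigma^2}{68}(a_j^2+u_j^2)-256f_j^2,\qquad j=1,\dots,N. \tag{5}$$

Fix $j$ and abbreviate $a=a_j$, $a'=a_{j+1}$, $u=u_j$. Replacing $y$ by $-y$ if necessary, we assume $a\ge0$. Since $\sigma u=a'-\rho a$,

$$\sigma^2(a^2+u^2)\le4(a^2+a'^2). \tag{6}$$

By (3), the index $j+1$ is bad exactly when $-\rho a/\sigma<u<-(1-2\sigma^2)a/(3-2\sigma)$. As $\sigma\le1/10$, it follows that

$$j+1\text{ bad}\quad\Longrightarrow\quad u<-a/4\quad\text{and}\quad0<a'\le a-\sigma|u|/2. \tag{7}$$

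We distinguish three cases.

*Case 1: $a\le8|f_j|$.* By (7), $V_{j+1}\ge a'^2-2a^2$ whether $j+1$ is good or bad. Hence $V_{j+1}-V_j\ge(a^2+a'^2)-4a^2$, and (6) gives (5).

*Case 2: $j$ is bad.* If $j+1$ is good, then $V_{j+1}-V_j=a^2+a'^2$ and (6) applies. If $j+1$ is bad, then (7) gives

$$V_{j+1}-V_j=a^2-a'^2\ge(a-a')^2\ge\sigma^2u^2/4\ge\sigma^2(a^2+u^2)/68.$$

*Case 3: $j$ is good and $a>8|f_j|$.* Here $v_j\ge0$, so $y_j\ge2a/3$, and (4) yields

$$(d_j^++d_j^-)u\ge\tfrac23(1-d_j^+)a-|f_j|.$$

If $d_j^+\le1/2$, the right side is positive and so $u>0$. Otherwise $u\ge-2|f_j|$. In both events $u\ge-2|f_j|>-a/4$, so $j+1$ is good by (7). Therefore

$$\begin{aligned}V_{j+1}-V_j&=(\rho^2-1)a^2+2\rho\sigma au+\sigma^2u^2\\&\ge2\sigma^2a^2-4\rho\sigma a|f_j|+\sigma^2u^2\ \ge\ \sigma^2(a^2+u^2)-4\rho^2f_j^2.\end{aligned}$$

This proves (5). Now $V_1=\sigma^2y_1^2$, and $V_{N+1}\le0$ because $v_{N+1}=-2a_{N+1}$. Summing (5) and using $y_{j+1}^2\le2(a_j^2+u_j^2)$, we obtain $\sigma^2\|y\|^2\le136\cdot256\,\|f\|^2$. Thus $\|y\|\le200m\|J^*y\|$, which proves C2.

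To prove C3, define

$$\bar y_1=m,\qquad\bar y_j=\rho^{j-2}\quad(j\ge2),\qquad s_j=2\bar y_j-\bar y_{j+1}>0\quad(j\ge1),$$

and let $\bar y,s\in\Re^N$ consist of the first $N$ terms. By induction $(A^*\bar y)_j=\bar y_{j+1}$, so $B^*\bar y=-s$. If $\xi_N=0$, then

$$\langle\bar y,\Phi(\xi)\rangle=\langle\bar y,(2I-S)\xi+B|\xi|-b\rangle=\langle s,\xi-|\xi|\rangle-m\le-m.$$

Moreover $\sum_{j=2}^N\bar y_j^2\le m^2(\rho^{2N}-1)$, so $\|\bar y\|\le m\rho^N$. Condition C3 follows. □

A linear solve would propagate through the whole linear part $I-S$ of this chain at once. For Newton-type methods we therefore need a chain with $L=0$. We obtain one from a banded approximation to $(2I-S)^{-1}$, namely

$$C=\sum_{i=0}^{w-1}2^{-i-1}S^i+\frac{2^{-w}}{2-\rho}S^w.$$

**Proposition 3.2** *If $w=\lceil\log_2(8000m)\rceil<N$, then $(0,CB)$ is a chain of reach $w$.*

**Proof.** The row and column sums of $C$ are at most 1.01, and C1 follows. For C2, put $\Delta=D^+-D^-$. We have

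$$(2I-S)(I+CB\Delta)=(2I-S+B\Delta)+\big((2I-S)C-I\big)B\Delta.$$

Proposition 3.1, applied to the diagonal matrices $(I\pm\Delta)/2$, shows that the first term on the right has an inverse of norm at most $200m$. Also

$$(2I-S)C-I=2^{-w}\Big(\frac{2I-S}{2-\rho}-I\Big)S^w,$$

so the second term has norm at most $20\cdot2^{-w}\le1/(400m)$. Hence $\|(I+CB\Delta)^{-1}\|\le400m\|2I-S\|\le1200m$.

For C3, we use $\bar y$ and $s$ from the preceding proof. For $j\le N-w$,

$$\sum_{i=0}^{w-1}2^{-i-1}s_{j+i}=\bar y_j-2^{-w}\bar y_{j+w},\qquad s_{j+w}=(2-\rho)\bar y_{j+w},$$

so $(C^*s)_j=\bar y_j$. If the last $w$ components of $\xi$ vanish, so do those of $B|\xi|$. Then

$$\langle s,\Phi(\xi)\rangle=\langle s,\xi\rangle+\langle\bar y,B|\xi|\rangle-s_1=\langle s,\xi-|\xi|\rangle-s_1\le-s_1.$$

Since $s_1\ge m$ and $s_j\le\bar y_j$ for $j\ge2$, we have $\|s\|\le s_1\rho^N$. Condition C3 follows. □

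## 4 Reformulation of a Chain as an LCP

A chain is not yet a hard problem, because one product with the dense matrix $T^*$ reaches all its components. Nor can we conceal it by an arbitrary rotation, since the LCP is tied to the nonnegative orthant.

Instead we store $\xi_j$ with opposite signs on two groups of coordinates. A vector that is constant on the union of the groups then reads $|\xi_j|$ from the positive part without distinguishing them. We make these reading vectors orthogonal by means of nested contrasts of Helmert's type. Passing information in one direction only, by symmetry, is similar in spirit to the one-way switches of Grohe [Gro99].

Let $(L,T)$ be a chain of reach $w$. For $i,j=1,\dots,N$, take pairwise disjoint index sets $\Lambda_j^+,\Lambda_j^-$ of size $N$ and $\Gamma_{ij}$ of size $\lceil2N|T_{ij}|\rceil$. Let $\Omega$ be their union, and for $0\le i\le N$ put

$$\Omega_{ij}=\Lambda_j^+\cup\Lambda_j^-\cup\bigcup_{l>i}\Gamma_{lj}.$$

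By C1, $|\Omega_{ij}|\le11N$ and $|\Omega|\le11N^2$. Define vectors in $\Re^\Omega$ by

$$\hat e_j=\frac{1_{\Lambda_j^+}-1_{\Lambda_j^-}}{\sqrt{2N}},\qquad\hat g_i=\frac2{\sqrt{2N}}\sum_{j:\,T_{ij}\ne0}T_{ij}\Big(1_{\Omega_{ij}}-\frac{|\Omega_{ij}|}{|\Gamma_{ij}|}1_{\Gamma_{ij}}\Big).$$

Then $\|\hat e_j\|=1$ and $\|\hat g_i\|^2\le\sum_j(22T_{ij}^2+121|T_{ij}|)\le30^2$.

Arrange these $2N$ vectors in a *list*, giving $\hat g_i$ the position $i$ and $\hat e_j$ the position $j+w+\frac12$. The list has the following property.

**(Z)** *Each vector in the list is a sum of pieces. Each piece has zero coordinate sum and is supported in a set on which every earlier vector is constant.*

For $\hat e_j$, all other vectors are constant on $\Lambda_j^+\cup\Lambda_j^-$. The $j$th term of $\hat g_i$ is supported in $\Omega_{i-1,j}$, where each $\hat g_l$ with $l<i$ is constant. An earlier $\hat e_l$ satisfies $l+w<i\le j+w$, so it vanishes there. This proves (Z), which implies that the vectors in the list are mutually orthogonal.

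Now take an integer $r\ge1$ and permutations $\pi=(\pi_1,\dots,\pi_r)$ of $\Omega$. Put $n=r|\Omega|$, and replace each vector $\hat h$ in the list by

$$h=r^{-1/2}(\hat h\circ\pi_1,\dots,\hat h\circ\pi_r)\in\Re^n.$$

Inner products are unchanged. Let $E$ and $G$ be the $n\times N$ matrices with columns $e_j$ and $g_i$, and define

$$Z=2EL^*+G,\qquad\bar M=I+EZ^*,\qquad q=-e_1. \tag{8}$$

We have $\|Z\|\le34$ and $\|\bar M\|\le35$. We write $z_i$ for the columns of $Z$, and $E_w$ for the matrix of the last $w$ columns of $E$.

From here on we assume $\kappa\ge\kappa_0=3\cdot10^7$ and $0<\epsilon\le\epsilon_0=10^{-5}$, and we take

$$m=\frac{\kappa}{3\cdot10^6},\qquad N=\Big\lfloor m^2\ln\frac1{200\epsilon}\Big\rfloor,\qquad\eta=\frac\epsilon\kappa. \tag{9}$$

Then $\rho^{-N}\ge200\epsilon$ and $N\ge\frac13m^2\ln(1/\epsilon)$. For both chains of Section 3, $N\ge4w$ and $w\le\log_2\kappa$.

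The next proposition shows that problems close to (8) belong to our class after scaling, and that solving them requires reaching the end of the chain.

**Proposition 4.1** *For any $r$ and $\pi$, and any $M$ with $\|M-\bar M\|\le\eta$, we have $M/36\in\mathcal P_n(\kappa)$. Every $\epsilon$-solution $x$ of the LCP with data $(M/36,q/36)$ satisfies*

$$\|x\|\le\kappa,\qquad\|E_w^*x\|\ge7\epsilon.$$

**Proof.** By construction,

$$Z^*E=2L,\qquad Z^*|E|=2T,\qquad E^*|E|=0. \tag{10}$$

Let $D\in\mathcal D$. Let $d_j^+$ and $d_j^-$ be the averages of its diagonal over the coordinates where $e_j$ is positive and negative, respectively. Every column of $Z$ is constant on each of these two sets, so

$$Z^*De_j=\tfrac12Z^*\big((d_j^++d_j^-)e_j+(d_j^+-d_j^-)|e_j|\big).$$

By (10), $I+Z^*DE$ is one of the matrices $J$ in C2. Hence $I-D+D\bar M=I+DEZ^*$ has the inverse $I-DEJ^{-1}Z^*$, and $\gamma(\bar M)\le41000m$. By Proposition 2.1, $M$ is a P-matrix with $\beta(M)\le\gamma(M)\le82000m$. Since $\|M\|\le36$, we obtain $M/36\in\mathcal P_n(\kappa)$.

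Let $R$ and $\bar R$ be the natural residuals for $(M,q)$ and $(\bar M,q)$. For real $s,t$ we have $|\min\{s,t\}|\le36|\min\{s,t/36\}|$. As $\|q\|=1$, an $\epsilon$-solution of the scaled problem satisfies $\|R(x)\|\le\epsilon$. Proposition 2.1(b), with $x'=0$, gives $\|x\|\le2\gamma(M)\le\kappa$. Consequently $\|\bar R(x)\|\le\epsilon+\eta\kappa=2\epsilon$.

Put $\xi=b-Z^*x$. Then $\bar Mx+q=x-E\xi$. Since the $e_j$ have disjoint supports,

$$\bar R(x)=x-[E\xi]_+=x-\tfrac12(E\xi+|E|\,|\xi|).$$

Multiplying by $Z^*$ and by $E^*$ and using (10), we find

$$\Phi(\xi)=-Z^*\bar R(x),\qquad\xi=2E^*(x-\bar R(x)).$$

The function $\Phi$ is 7-Lipschitz. Applying C3 to $\xi$ with its last $w$ components set to zero gives

$$200\epsilon\le34\|\bar R(x)\|+14\big(\|E_w^*x\|+\|\bar R(x)\|\big)\le96\epsilon+14\|E_w^*x\|,$$

and the result follows. □

We note that $\bar M^{-1}=I-E(I+2L)^{-1}Z^*$ has norm at most 35 for both chains. So linear equations with the matrix $\bar M$ itself are well conditioned, whatever $\kappa$ is.

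When the permutations are random, an initial segment of the list gives almost no information about the directions of later vectors.

**Proposition 4.2** *Let $\pi_1,\dots,\pi_r$ be independent and uniformly distributed. Let $\mathcal H$ be an initial segment of the list and $h$ a later vector. For every fixed $v$ with $\|v\|\le1$,*

$$\mathbb E\big[\langle v,h\rangle^2\mid\mathcal H\big]\le900/r,\qquad\mathbb E\big[\exp(r\langle v,h\rangle^2/3600)\mid\mathcal H\big]\le\sqrt2.$$

**Proof.** Given $\mathcal H$, the permutations remain independent. Each $\pi_l(\omega)$ is uniformly distributed on a joint level set of the vectors $\hat h'$ with $h'\in\mathcal H$. By (Z), $\hat h$ has mean zero on every such set.

Split $v$ into blocks $v^1,\dots,v^r$. Then $\chi=\sqrt r\langle v,h\rangle=\sum_l\langle v^l,\hat h\circ\pi_l\rangle$ is a sum of conditionally independent terms with mean zero, the $l$th being bounded by $30\|v^l\|$ in absolute value. This gives the first inequality. Hoeffding's lemma [BLM13] gives $\mathbb E[e^{\lambda\chi}\mid\mathcal H]\le e^{450\lambda^2}$ for all $\lambda$. Averaging over a normal $\lambda$ with mean 0 and variance $1/1800$ gives the second. □

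## 5 Optimality of Steepest Descent among Product Methods

Our first main result shows that the order in Proposition 2.2 cannot be improved. We mask $\bar M$ by a small Gaussian matrix and bound the information gained at each step. This technique is due to Simchowitz, El Alaoui and Recht [SER18], who used it for eigenvector problems.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For all $\kappa\ge\kappa_0$, $\epsilon\in(0,\epsilon_0]$, $p\ge1$ and $\delta>0$, there exist $n$ and a probability distribution on $\mathcal P_n(\kappa)\times\Re^n$ under which every product method of width $p$, deterministic or randomized, that makes at most*

$$c\,\kappa^2\ln(1/\epsilon)$$

*queries outputs an $\epsilon$-solution with probability at most $\delta$.*

**Proof.** Use the chain of Proposition 3.1, so that $w=1$ and $z_i=2e_i-2e_{i-1}+g_i$, with $e_0=0$. Take $\pi$ as in Proposition 4.2 and let

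$$M=\bar M+(\eta/3)W,$$

where $W$ is independent of $\pi$ and has independent $N(0,1/n)$ entries. The event $\|W\|\le3$ has probability at least $1-e^{-n/2}\ge1/2$ [DaS01, Theorem II.13]. Our distribution is that of $(M/36,q/36)$ conditioned on this event.

By (9), it suffices to treat $k=N-2$ queries. We may fix the random seed and ignore the scale factor 36. By Proposition 4.1, we may replace any output of norm greater than $\kappa$ by zero. It then suffices to show, without conditioning on $W$, that the output $x$ satisfies

$$\mathbb E\langle x,e_N\rangle^2\to0\quad\text{as }r\to\infty, \tag{11}$$

uniformly over all methods. The theorem follows from (11), Markov's inequality and Proposition 4.1.

First we describe the answers. By orthogonalizing and padding, we may assume that the columns of the queries $X_1,\dots,X_k$ are jointly orthonormal. Let $Q_t$ project onto the orthogonal complement of the columns of $X_1,\dots,X_t$, with $Q_0=I$. The $t$th answer is determined by the earlier answers and

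$$Y_t=(Q_{t-1}MX_t,\ Q_tM^*X_t).$$

Given $\pi,Y_1,\dots,Y_{t-1}$, the matrix $Q_{t-1}WQ_{t-1}$ has independent $N(0,1/n)$ entries in an orthonormal basis of the range of $Q_{t-1}$. This follows by induction: that matrix splits into the independent blocks $Q_{t-1}WX_t$, $X_t^*WQ_t$ and $Q_tWQ_t$, and $Y_t$ reveals only the first two. Hence $Y_t$ is conditionally Gaussian with mean

$$(Q_{t-1}\bar MX_t,\ Q_t\bar M^*X_t). \tag{12}$$

Its covariance is $\eta^2/(9n)$ times the identity on a subspace determined by $Q_{t-1}$ and $Q_t$.

Let $\mathbb P$ be the law of $(\pi,Y_1,\dots,Y_k)$. Let $\mathbb Q$ be the law obtained by replacing $\bar M$ in (12) by

$$M_t=I+\sum_{i\le t+1}e_iz_i^*.$$

Let $\ell_t$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, both restricted to $(\pi,Y_1,\dots,Y_t)$. Thus $\ell_0=0$.

Next we bound inner products in terms of $\ell_t$. Let $\mathcal H_t$ be the initial segment of the list ending with $e_t$. It consists of $e_1,\dots,e_t$ and $g_1,\dots,g_{t+1}$, so it determines $q,M_1,\dots,M_{t-1}$. Let $v$ be a function of $q,Y_1,\dots,Y_{t-1}$ with $\|v\|\le1$. Under $\mathbb Q$, it is conditionally independent of $\pi$ given $\mathcal H_t$. So for $h\notin\mathcal H_t$, Proposition 4.2 gives $\mathbb E_{\mathbb Q}\exp(r\langle v,h\rangle^2/3600)\le\sqrt2$.

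The entropy inequality [BLM13] states that $\mathbb E_{\mathbb P}\varphi\le\ell_{t-1}+\ln\mathbb E_{\mathbb Q}e^\varphi$ for bounded functions $\varphi$ of $(\pi,Y_1,\dots,Y_{t-1})$. It yields

$$\mathbb E_{\mathbb P}\langle v,h\rangle^2\le3600(\ell_{t-1}+1)/r\qquad(h\notin\mathcal H_t,\ 1\le t\le k+1). \tag{13}$$

Finally we bound $\ell_t$. The matrix $\bar M-M_t=\sum_{i\ge t+2}e_iz_i^*$ involves only vectors outside $\mathcal H_t$. From the formula for $z_i$ and $\|Z\|\le34$, we have for every $v$

$$\|(\bar M-M_t)v\|^2+\|(\bar M-M_t)^*v\|^2\le1200\sum_{h\notin\mathcal H_t}\langle v,h\rangle^2.$$

We use the chain rule for relative entropy and its formula for Gaussians with equal covariance, and apply (13) to the $p$ columns of $X_t$:

$$\begin{aligned}\ell_t-\ell_{t-1}&\le\frac{9n}{2\eta^2}\,\mathbb E_{\mathbb P}\big(\|(\bar M-M_t)X_t\|_F^2+\|(\bar M-M_t)^*X_t\|_F^2\big)\\&\le c_1\frac{pN}{\eta^2}\,\frac nr\,(\ell_{t-1}+1),\end{aligned}$$

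with $c_1$ absolute. Since $n/r\le11N^2$,

$$\ell_k+1\le(1+11c_1pN^3/\eta^2)^k.$$

This bound depends on neither $r$ nor the method. As $e_N\notin\mathcal H_{k+1}$, we may apply (13) with $t=k+1$, $v=x/\kappa$ and $h=e_N$. This proves (11). □

By Proposition 2.2 and Theorem 5.1, the number of products needed on $\bigcup_n\mathcal P_n(\kappa)$ is $\Theta(\kappa^2\ln(1/\epsilon))$ for $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$. Yet every linear system whose matrix is a principal submatrix of $M$ can be solved to relative accuracy $\epsilon$ with $O(\kappa\ln(1/\epsilon))$ products. In this sense, identifying the active set is quadratically harder than solving the problem once it is known.

## 6 A Lower Bound for Newton-Type Methods

Our second main result shows that exact linear solves save a deterministic method at most a factor of order $\ln\kappa$. The dimension supplied by the proof of Theorem 5.1 is exponential in the number of queries, and the same argument reduces it to a polynomial for deterministic product methods. We use a resisting oracle in the manner of [Nem92]. The new point is that the hidden vectors can be made exactly orthogonal to what a linear solve explores while staying close to the sign patterns of Section 4.

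**Theorem 6.1** *There is an absolute constant $c>0$ such that, for all $\kappa\ge\kappa_0$, $\epsilon\in(0,\epsilon_0]$ and $p\ge1$, each of the following holds for some $n=O(p^2\kappa^{12}\epsilon^{-2}\ln^5(1/\epsilon))$.*

(a) *For every deterministic Newton-type method of width $p$ making at most*
$$c\,\kappa^2\ln(1/\epsilon)/\ln\kappa$$
*queries, there are data in $\mathcal P_n(\kappa)\times\Re^n$, and correct answers to its queries, for which its output is not an $\epsilon$-solution.*

(b) *The same is true for every deterministic product method of width $p$ making at most $c\,\kappa^2\ln(1/\epsilon)$ queries.*

**Proof.** For (a), use the chain of Proposition 3.2, so that $z_i=g_i$. By (9), it suffices to treat $k$ queries with $(k+2)w\le N$. We again ignore the factor 36.

A vector $\zeta$ is a least-squares solution of (1) exactly when, for some $y$,

$$\mathcal J(M)\zeta+y=f,\qquad\mathcal J(M)^*y=0.$$

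This is a system of the form (1) with width $2p$, and it is solvable for every $M$. We may therefore assume that all queries have width $2p$ and are solvable for every $M$.

*Step 1: what a query explores.* Consider a query and a matrix $M'=I+\sum_{i\le j}\tilde e_i\tilde g_i^*$, where the $\tilde e_i,\tilde g_i$ are arbitrary vectors, which we call *active*. Put $J_0=\mathcal J(I)$. Let $J_0^\dagger$ be its pseudoinverse and $\Pi$ the orthogonal projection onto its kernel. We claim that $\mathcal J(M')\zeta=f$ has a solution in the span of

$$J_0^\dagger f,\qquad J_0^\dagger U_l\tilde h,\qquad\Pi V_l^*\tilde h\qquad(1\le l\le2p,\ \tilde h\text{ active}). \tag{14}$$

Write any solution as $\zeta=J_0^\dagger J_0\zeta+\Pi\zeta$. The vector $J_0\zeta$ is a combination of $f$ and the $U_l\tilde h$, so the first term lies in the span. Replace the second term by its orthogonal projection onto the span of the $\Pi V_l^*\tilde h$. This changes neither $J_0\zeta$ nor any $\langle\tilde h,V_l\zeta\rangle$, so the result is still a solution. The claim follows.

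Associate with the query the sets

$$\mathcal V=\{V_lJ_0^\dagger f\}_l,\qquad\mathcal K=\{V_lJ_0^\dagger U_{l'},\ V_l\Pi V_{l'}^*\}_{l,l'}.$$

They contain at most $2p$ vectors and $8p^2$ matrices, and depend only on the query. For a solution in the span of (14), each $V_l\zeta$ is a combination of vectors in $\mathcal V$ and vectors $K\tilde h$ with $K\in\mathcal K$ and $\tilde h$ active.

*Step 2: the answers.* Fix $\pi$. We go through the list in order and replace each vector $h$ by its projection $\tilde h$ onto the orthogonal complement of a subspace $\mathcal W_h$. This subspace is spanned by:

* the vectors in $\mathcal V$, for all queries received so far;
* the vectors $K\tilde h'$ and $K^*\tilde h'$, for all $K\in\mathcal K$ from those queries and all $h'$ earlier than $h$;
* the output of the method, if it has been received.

The schedule is as follows. We first process the list through $e_w$, which changes nothing, and announce $q=-e_1$. On receiving the $t$th query, we process the list through $e_{(t+1)w}$ and form

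$$M_t=I+\sum_{i\le(t+1)w}\tilde e_i\tilde g_i^*.$$

We answer with the solution $\zeta_t$ of $\mathcal J(M_t)\zeta=f$ that has least norm in the span of (14). On receiving the output $x$, we process the rest of the list and put $M=I+\sum_{i\le N}\tilde e_i\tilde g_i^*$.

*Step 3: the answers are correct for $M$.* When the $t$th query arrives, the processed vectors are the $e_j$ with $j\le tw$ and the $g_i$ with $i\le(t+1)w$. So every $\tilde h$ that is not active in $M_t$ is defined after this query, and is orthogonal to its set $\mathcal V$.

Let $\tilde h'$ be active and let $K$ belong to the set $\mathcal K$ of this query. If $h'$ precedes $h$ in the list, then $\tilde h\perp K\tilde h'$ by construction. If $h'$ follows $h$, then $\tilde h'$ is also defined after the query, and $\tilde h'\perp K^*\tilde h$. In both cases $\langle\tilde h,K\tilde h'\rangle=0$.

By Step 1, every inactive vector is thus orthogonal to every $V_l\zeta_t$. Hence $M-M_t$ and its transpose annihilate every $V_l\zeta_t$, and $\mathcal J(M)\zeta_t=f$. Also, since $(k+1)w\le N-w$, the last $w$ vectors $\tilde e_j$ are defined after the output is received. They are therefore orthogonal to $x$.

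*Step 4: the choice of $\pi$.* Each $\mathcal W_h$ is determined by the vectors preceding $h$, and

$$\dim\mathcal W_h\le k(2p+32p^2N)+1\le35p^2N^2.$$

Take $\pi$ at random and apply Proposition 4.2 to an orthonormal basis of $\mathcal W_h$. Summing over the $2N$ vectors gives

$$\mathbb E\sum_h\|h-\tilde h\|^2\le63000\,p^2N^3/r.$$

Put $\theta=\eta/44$ and $r=\lceil63000\,p^2N^3/\theta^2\rceil$. Then $n=r|\Omega|$ is independent of the method and has the stated size. For some $\pi$ the sum is at most $\theta^2$.

For this $\pi$, form $\tilde E,\tilde G$ from the modified vectors and put $\tilde Z=2\tilde EL^*+\tilde G$, so that $M=I+\tilde E\tilde Z^*$. We have $\|\tilde E-E\|\le\theta$ and $\|\tilde Z-Z\|\le5\theta$. Consequently

$$\|M-\bar M\|\le\theta(34+5\theta)+5\theta\le\eta.$$

By Step 3, $\|E_w^*x\|\le\theta\|x\|$, which is less than $7\epsilon$ if $\|x\|\le\kappa$. Proposition 4.1 now shows that $M/36\in\mathcal P_n(\kappa)$ and that $x$ is not an $\epsilon$-solution. This proves (a).

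For (b), use the chain of Proposition 3.1, with $w=1$ and $k=N-2$. Let $\mathcal V$ consist of the columns of the query and let $\mathcal K$ be empty. Follow the same schedule, answering the $t$th query with products by

$$M_t=I+\sum_{i\le t+1}\tilde e_i\tilde z_i^*,\qquad\tilde z_i=2\tilde e_i-2\tilde e_{i-1}+\tilde g_i,$$

and by its transpose. At the end put $M=I+\tilde E\tilde Z^*$. The matrix $M-M_t$ involves only the $\tilde e_i$ with $i>t$ and the $\tilde g_i$ with $i>t+1$. All of these are orthogonal to the $t$th query, so the answers are correct for $M$. Also $\tilde e_N\perp x$, and Step 4 applies unchanged. □

Part (a) is compatible with local superlinear convergence and finite termination of Newton methods, and with interior point bounds that depend on $n$, because the hard problem changes with $\epsilon$. It shows that a deterministic Newton-type method cannot converge superlinearly at a rate that is uniform over $\bigcup_n\mathcal P_n(\kappa)$ when $\kappa\ge\kappa_0$.

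## 7 Conclusion and Extensions

We have shown that the squared condition number in steepest descent on the implicit Lagrangian is inherent in the P-matrix LCP, as far as dimension-free bounds are concerned. For large $\kappa$ and small $\epsilon$, this method is optimal up to a constant among product methods, and up to a factor $O(\ln\kappa)$ among deterministic Newton-type methods. These are bounds on queries. They do not address whether an LCP with an explicitly given P-matrix can be solved in polynomial time.

Several questions remain. The factor $\ln\kappa$ in Theorem 6.1(a) comes from the reach of the chain in Proposition 3.2, and we do not know whether it can be removed. We also do not know whether that bound holds for randomized methods, or whether Theorem 5.1 holds in polynomial dimension. Lastly, it would be interesting to find the exponent of $\kappa$ for classes between the monotone matrices and the P-matrices. A natural case is condition A1 of [TYF96], which for the LCP says that $M$ is positive definite after a positive diagonal scaling.
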